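# Weight Norm Measures Parallel Time in Residual Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A residual network of bounded weight norm can have arbitrarily many layers, since each of them may be close to the identity. Which functions such networks favor is known exactly in the linear case. For ReLU networks with weight decay, the known answer is a limiting notion of rank that assigns the same value to all nonconstant binary classifiers.

We characterize the minimum norm needed for classification, with no restriction on depth, width or numerical precision. First, when layers are measured in the $\ell_\infty$ operator norm, the minimum total norm needed to compute a Boolean function is its *circuit depth*, up to absolute constants. Circuit depth is also a lower bound for the weight decay penalty.

Second, we determine the weight decay cost of any classification task up to a logarithmic factor, an additive logarithmic term, and a small slack in the error. It is the logarithm of the smallest *product of layer sizes* of a majority circuit that solves the task.

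## 1 Introduction

Training with a norm penalty favors functions that can be represented with small weights. When the architecture is large enough, this preference is described by the *representation cost* of a function, the smallest penalty of any network that computes it. For a plain feed-forward network, even passing a signal through a layer costs something, so a bound on the penalty limits the useful depth. A residual block $h\mapsto h+V\,\mathrm{ReLU}(Uh)$ passes its input on for free [13]. A fixed budget can therefore be divided among any number of sequential nonlinear steps.

Boix-Adsera [6] asked what inductive bias results, and computed the cost exactly for linear residual networks. For ReLU networks, he bounded its leading term by two notions of rank in the limit where the penalty on the residual blocks tends to zero. The cost at a fixed penalty remained open. Rank cannot describe it: a single input bit, parity, and a random Boolean function all have rank one.

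### 1.1 Our contributions

We answer this question for binary classification. The cost turns out to measure how long a parallel computation of the classifier must take.

**Circuit depth.** Define the *length* of a residual network as $\sum_k\|U_k\|_\infty\|V_k\|_\infty$, with the embedding and readout normalized. Let $D(f)$ be the minimum depth of a Boolean circuit of fan-in two for $f$. Theorem 2.1 shows that the minimum length needed to compute $f$ with unit margin satisfies
$$
c\,D(f)-1\;\le\;\mathrm{Len}(f)\;\le\;4\,D(f)
$$
for an absolute constant $c>0$. The substance is the lower bound: arbitrarily many small nonlinear steps of total length $T$ can be simulated in Boolean depth $O(T+1)$. Theorem 2.2 gives the same lower bound for weight decay.

**Circuit volume.** Unlike an operator norm, weight decay also charges for doing many things at once. We show that this charge is logarithmic. Define the *volume* of a majority circuit with $s_k$ wires entering layer $k$ as
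$$
\sum_k\log(1+s_k).
$$
At a fixed penalty, a circuit of volume $v$ gives a network of cost $O(v)$. Conversely, a network of cost $R$ on $n$ inputs can be simulated, with error probability $\varepsilon$, in volume $O(P\log P)$, where $P=O(1+R+\log(n/\varepsilon))$. See Theorem 3.1. The preference for narrow layers thus persists at fixed regularization, even with a single output.

**The power of small norm.** Networks of length $O(\log n)$ compute exactly nonuniform $\mathsf{NC}^1$. Networks of weight decay cost $O(\log n)$ lie between $\mathsf{TC}^0$ and $\mathsf{NC}^1$. Section 4 gives these and other consequences.

### 1.2 Related Work

Representation costs are well understood for two-layer ReLU networks [20, 21]. For deep plain networks, Jacot [14, 15] bounds the leading term between the Jacobian and bottleneck ranks and studies a finite-depth correction. Ongie and Parhi [19] study the function spaces induced at each fixed depth. The closest work to ours is [6], whose cost for two-layer residual blocks we adopt. These works do not characterize the cost of general classifiers for nonlinear residual networks.

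Jacot [16] relates a different, weighted $\ell_1$ norm on residual networks to the *size* of circuits approximating a real function, with bounds that match up to roughly a square. We study ordinary weight decay and find that it controls depth. Simulations of constant-depth analog networks by threshold circuits are classical [17]. Norm bounds also yield sparse approximations by sampling [3, 9, 10]. A direct use of such tools in our setting gives $O(T)$ rounds of fan-in $2^{O(T)}$, and hence only $O(T^2)$ for both depth and volume. Removing this quadratic loss is what gives a characterization.

We use several existing techniques. The estimator in Lemma 2.5 is a multilevel Picard scheme [4, 8]. Lemma 2.6 uses signed digits and on-line arithmetic [2, 18, 22]. The iteration in Section 3 is a form of nested variance reduction [24]. To amplify a signal cheaply, we factor the gain into near-identity layers, as in [12] and [6].

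## 2 Circuit depth of residual networks

Let $\sigma(s)=\max\{s,0\}$. A residual network $\theta$ computes a function $F$ on $\mathbb R^n$ by
$$
h_0=Ex+e,\qquad h_k=h_{k-1}+V_k\,\sigma(U_kh_{k-1}+b_k)+c_k,\qquad F(x)=\langle w,h_L\rangle+c_{L+1}.
$$
The depth $L$ and all hidden dimensions are finite but arbitrary. For $\lambda\in(0,1]$, the weight decay cost of [6] is
$$
R_\lambda(\theta)=\tfrac12\|E\|_F^2+\tfrac12\|w\|_2^2+\frac\lambda2\sum_{k=1}^L\big(\|U_k\|_F^2+\|V_k\|_F^2\big).
$$
Ordinary weight decay is the case $\lambda=1$. Biases are unpenalized.

Write $\|M\|_\infty$ for the largest $\ell_1$ norm of a row of $M$. If $\|E\|_\infty\le1$ and $\|w\|_1\le1$, set
$$
\mathrm{Len}(\theta)=\sum_{k=1}^L\|U_k\|_\infty\|V_k\|_\infty ,
$$
and otherwise set $\mathrm{Len}(\theta)=\infty$.

The network *computes* $f:\{\pm1\}^n\to\{\pm1\}$ if $f(x)F(x)\ge1$ on the whole cube. Let $R_\lambda(f)$ and $\mathrm{Len}(f)$ be the infima over such networks. A *Boolean circuit* has AND and OR gates of fan-in two, with free negations and constants, and $D(f)$ is the minimum depth of one computing $f$. Throughout, $\log$ has base two, and $c$, $C$ and all implied constants are absolute.

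**Theorem 2.1.** *Every nonconstant $f$ satisfies*
$$
c\,D(f)-1\le\mathrm{Len}(f)\le4D(f).
$$

**Theorem 2.2.** *Every nonconstant $f$ and every $\lambda\in(0,1]$ satisfy*
$$
c\lambda\big(D(f)+\ln(e/\lambda)\big)\le R_\lambda(f)\le C\lambda\big(D(f)^2+\ln(e/\lambda)\big).
$$

The term $\lambda\ln(e/\lambda)$ is the rank-one cost found in [6]. Section 3 identifies what governs the cost between $D$ and $D^2$. Both lower bounds come from one simulation, which also applies to partial functions.

**Proposition 2.3.** *Let $T\ge1$, and suppose that $\mathrm{Len}(\theta)\le T$ or $R_\lambda(\theta)\le\lambda T$. There is a Boolean circuit of depth $O(T+\log n)$ that outputs $\operatorname{sign}F(x)$ at every $x\in\{\pm1\}^n$ with $|F(x)|\ge1$.*

We prove it with three lemmas, whose proofs are in Appendix A. The first rescales the neurons so that the entire network becomes a contraction, in the manner of Bielecki's weighted norm [5]. After this step, the number of layers plays no role.

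**Lemma 2.4.** *Under either hypothesis of Proposition 2.3, we can write $F(x)=F(0)+\Gamma y_0(x)$ on $[-1,1]^n$, with $1\le\Gamma\le8T\sqrt n\,e^{4T}$ and*
$$
y_i=\langle u_i,x\rangle+\sum_jK_{ij}z_j,\qquad z_j=\phi_j(y_j),\qquad \phi_j(s)=\sigma(s+\beta_j)-\sigma(\beta_j). \tag{2.1}
$$
*Here $j$ ranges over the neurons, and $i$ ranges over the neurons and the output index $0$. We have $|\beta_j|\le1$, $|y_i|\le1/4$, and*
$$
\|u_i\|_1+\sum_j|K_{ij}|\le\tfrac14. \tag{2.2}
$$
*If $R_\lambda(\theta)\le\lambda T$, there is also a positive probability vector $\pi$ such that*
$$
|K_{ij}|\le T\pi_j\quad\text{for all }i,j. \tag{2.3}
$$

A *ReLU formula* is a tree whose leaves are input variables or constants in $[-1,1]$. Its gates are $a\mapsto\sigma(a)$ and $(a,b)\mapsto\alpha a+\alpha' b$ with $|\alpha|,|\alpha'|\le1$. Its *height* is the largest number of gates on a path. The second lemma obtains each bit of accuracy for a constant increase in height.

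**Lemma 2.5.** *For every integer $t\ge1$, there is a random ReLU formula $Y$ of height at most $9t$ such that*
$$
\mathbb E\,(Y(x)-y_0(x))^2\le4^{-t}\qquad\text{for every }x\in\{\pm1\}^n.
$$

Evaluating this formula one gate at a time would lose a factor of $\log t$, because every ReLU needs the sign of a number with order $t$ bits. The third lemma avoids the loss by letting a gate start before its inputs are complete.

**Lemma 2.6.** *Let $G$ be a ReLU formula of height $H$, and let $t\ge1$ be an integer. There is a Boolean circuit of depth $O(H+t)$ that outputs $\operatorname{sign}G(x)$ at every $x\in\{\pm1\}^n$ with $|G(x)|>2^{-t}$.*

*Proof of Proposition 2.3.* If $|F(0)|/\Gamma>1/4$, the sign of $F$ is constant on the cube. Otherwise take $t=\lceil\log(8\Gamma)\rceil=O(T+\log n)$ and $G=Y+F(0)/\Gamma$, with $Y$ from Lemma 2.5.

Fix $x$ with $|F(x)|\ge1$. By Markov's inequality, $|Y(x)-y_0(x)|\le1/(2\Gamma)$ with probability at least $15/16$. On this event, $G(x)$ has the sign of $F(x)$ and $|G(x)|\ge1/(2\Gamma)>2^{-t}$. Lemma 2.6 therefore gives a random circuit of depth $O(t)$ that is correct at $x$ with probability at least $15/16$.

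We remove the randomness as in [1]. By Hoeffding's inequality, the majority of $O(n)$ independent copies fails at $x$ with probability less than $2^{-n}$. Some choice of the copies is then correct at all the required inputs. The majority adds depth $O(1+\log n)$ by Claim C.1. ∎

The upper bounds use the following identity, valid for odd integers $S$ and $\alpha>0$:
$$
\sigma(\alpha S+\alpha)-\sigma(\alpha S-\alpha)-\alpha=\alpha\operatorname{sign}S. \tag{2.4}
$$

*Proof of Theorem 2.1.* Take a circuit of depth $D(f)$ and give each input and gate its own hidden coordinate. The embedding pads $x$ with zeros. Since AND and OR are $\operatorname{sign}(a+b\mp1)$, one block computes all gates of a level by (2.4) with $\alpha=1$. This block has $\|U\|_\infty,\|V\|_\infty\le2$, so the total length is at most $4D(f)$.

Conversely, suppose that $\theta$ computes $f$ and $\mathrm{Len}(\theta)\le T$, with $T\ge1$. Using entrywise absolute values, let
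$$
a^\top=|w|^\top(I+|V_L||U_L|)\cdots(I+|V_1||U_1|)\,|E|.
$$
Then $|F(x)-F(x')|\le\sum_ia_i|x_i-x_i'|$ and $\|a\|_1\le e^T$. If $f$ depends on variable $i$, then $a_i\ge1$. Hence $f$ depends on at most $e^T$ variables. Fix the others and absorb them into the embedding bias. Proposition 2.3 now gives $D(f)=O(T)$. ∎

Each block of this construction reads only coordinates that it does not write. It can therefore be split into any number of equal near-identity blocks without changing the function or the length.

*Proof of Theorem 2.2.* Suppose that $\theta$ computes $f$. Let $T=R_\lambda(\theta)/\lambda$ and $S=\frac12\sum_k(\|U_k\|_F^2+\|V_k\|_F^2)\le T$. The map $h_0\mapsto h_L$ is $e^S$-Lipschitz in the Euclidean norm. If $f$ depends on variable $i$, the $i$-th column $E_i$ of $E$ therefore satisfies
$$
e^S\|w\|_2\|E_i\|_2\ge1. \tag{2.5}
$$
There is at least one such variable, so
$$
R_\lambda(\theta)\ge\|w\|_2\|E\|_F+\lambda S\ge e^{-S}+\lambda S\ge\lambda\ln(e/\lambda).
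$$
In particular, $T\ge1$. Squaring (2.5) and summing shows that $f$ depends on at most $e^{2S}\|w\|_2^2\|E\|_F^2\le T^2e^{2T}$ variables. After fixing the others, Proposition 2.3 gives $D(f)=O(T)$. These two estimates prove the lower bound.

For the upper bound, unfold a circuit of depth $D$ into a tree. It has at most $2^D$ gates per level, each a majority of three wires, so its volume is $O(D^2+1)$. Apply Theorem 3.1(a) below. ∎

## 3 Weight decay and circuit volume

A *majority circuit* consists of nonempty layers $1,\dots,m$, with an output gate in the last layer. Each gate takes the majority of an odd number of wires. A wire carries a possibly negated input, constant, or gate from any earlier layer. Repeated wires are allowed. If $s_k$ wires enter layer $k$, the *volume* of the circuit is $\sum_{k=1}^m\log(1+s_k)$.

**Theorem 3.1.** *Let $\lambda\in(0,1]$.*

*(a) The function of a majority circuit of volume $v$ is computed by a residual network with*
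$$
R_\lambda(\theta)\le\lambda\big(\ln(e/\lambda)+4v\big).
$$

*(b) Let $\theta$ be any residual network, let $\varepsilon\in(0,1)$, and put $P=2+R_\lambda(\theta)/\lambda+\log(n/\varepsilon)$. There is a random majority circuit, always of volume $O(P\log P)$, that at each $x\in\{\pm1\}^n$ with $|F(x)|\ge1$ outputs $\operatorname{sign}F(x)$ with probability at least $1-\varepsilon$.*

To state this for learning, let $\mathcal D$ be any distribution on examples $(x,\ell)\in\{\pm1\}^n\times\{\pm1\}$. Let $R_\lambda(\mathcal D,\delta)$ be the infimum cost of a network with $\Pr[\ell F(x)<1]\le\delta$. Let $\mathrm{Vol}(\mathcal D,\delta)$ be the minimum volume of a deterministic majority circuit with error at most $\delta$.

**Corollary 3.2.** *With $P=2+R_\lambda(\mathcal D,\delta)/\lambda+\log(n/\varepsilon)$,*
$$
\frac{R_\lambda(\mathcal D,\delta)}{\lambda}\le\ln\frac e\lambda+4\,\mathrm{Vol}(\mathcal D,\delta),
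\qquad
\mathrm{Vol}(\mathcal D,\delta+\varepsilon)\le C\,P\log P .
$$

*Proof.* The first inequality follows from part (a). For the second, apply part (b) to a network whose cost is within $\lambda$ of the infimum. The random circuit has expected error at most $\delta+\varepsilon$, so one of its realizations has error at most $\delta+\varepsilon$. ∎

Thus a network of nearly minimum norm yields a circuit of nearly minimum volume. Such a circuit can have few wide layers: at most $O(P\log P/\log s)$ of them have $s\ge2$ or more wires.

The construction in part (a) evaluates a layer with $s$ wires at constant cost, by writing its outputs at a scale $s$ times smaller than its inputs. Homogeneity lets the computation continue at that scale. Only the final answer has to be amplified, and near-identity blocks achieve a gain $g$ at a cost approaching $\lambda\ln g$. The details are in Appendix B.

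Part (b) relies on (2.3), which says that one sampling distribution serves every row of $K$. All neurons can therefore share a sample. Iterating (2.1) gains a constant number of bits per round, but using an accurate sample in every round would make every layer exponentially wide. We instead use large samples rarely, and use small ones to estimate the changes in between.

Let $T=\max\{1,\lceil R_\lambda(\theta)/\lambda\rceil\}$ and apply Lemma 2.4. For $t\ge1$, let $b(t)$ be the largest power of two dividing $t$, and put $t'=t-b(t)$. Draw a list $S_t$ of
$$
M_t=256\,T^2\,64^{b(t)}
$$
neurons from $\pi$, with all draws independent. Define an unbiased estimate of $K$ by
$$
(\widehat K_t\,a)_i=\frac1{M_t}\sum_{j\in S_t}\frac{K_{ij}}{\pi_j}\,a_j .
$$
Starting from $z^{(0)}=0$ and $y_i^{(0)}=\langle u_i,x\rangle$, iterate
$$
z_j^{(t)}=\phi_j\big(y_j^{(t-1)}\big),\qquad
y^{(t)}=y^{(t')}+\widehat K_t\big(z^{(t)}-z^{(t')}\big). \tag{3.1}
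$$
The next two lemmas, proved in Appendix B, bound the error and the volume of this iteration.

**Lemma 3.3.** *For every $x\in\{\pm1\}^n$ and $t\ge0$, we have $\mathbb E\,(y_0^{(t)}-y_0)^2\le4^{-t-1}$.*

**Lemma 3.4.** *Let $N\ge\max\{2,T,\log n\}$ be an integer, and let $|\gamma|\le1$. For every choice of $S_1,\dots,S_N$, there is a majority circuit of volume $O(N\log N)$ that outputs the sign of $y_0^{(N)}+\gamma$ whenever its absolute value exceeds $2^{-N}$.*

*Proof of Theorem 3.1(b).* As in Proposition 2.3, we may assume that $\gamma=F(0)/\Gamma$ satisfies $|\gamma|\le1/4$. Choose an integer $N=O(P)$ that meets the condition of Lemma 3.4 and has $2^N\ge4\Gamma/\sqrt\varepsilon$. By Lemma 3.3 and Markov's inequality,
$$
\Pr\Big[\,|y_0^{(N)}-y_0|>\tfrac1{2\Gamma}\Big]\le\Gamma^24^{-N}\le\varepsilon .
$$
Suppose that this event does not occur and that $|F(x)|\ge1$. Then $y_0^{(N)}+\gamma$ has the sign of $F(x)$ and absolute value at least $1/(2\Gamma)>2^{-N}$. Lemma 3.4 supplies the circuit. ∎

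## 4 Power of small-norm residual networks

All circuit classes in this section are nonuniform. The class $\mathsf{NC}^1$ consists of families of Boolean depth $O(\log n)$. The class $\mathsf{TC}^0$ consists of families with majority circuits of constant depth and polynomial size.

**Corollary 4.1.**

1. *A family has length $O(\log n)$ if and only if it is in $\mathsf{NC}^1$.*
2. *Every family in $\mathsf{TC}^0$ has $R_1=O(\log n)$, and every family with $R_1=O(\log n)$ is in $\mathsf{NC}^1$.*
3. *Parity and majority have $R_1=\Theta(\log n)$. Almost all Boolean functions have $R_1=\Theta(n)$.*
4. *If every function of circuit size $s\ge2$ has $R_1=O(\log s)$, then $\mathsf{P/poly}=\mathsf{NC}^1$.*
5. *If $R_1(f)/(1+D(f))$ is unbounded, then $\mathsf{TC}^0\ne\mathsf{NC}^1$.*

*Proof.* Item 1 is Theorem 2.1. Circuits in $\mathsf{TC}^0$ have volume $O(\log n)$, so item 2 follows from Theorems 3.1(a) and 2.2. Item 4 follows from item 2.

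For item 3, parity and majority are in $\mathsf{TC}^0$ and depend on all their variables, which forces $D\ge\log n$. Every function has volume $O(n)$ by its disjunctive normal form. There are at most $(n+2)^{O(2^D)}$ formulas of depth $D$, so almost all functions have $D=\Omega(n)$.

For item 5, every function of depth $D$ is obtained by substituting literals and constants into the alternating AND–OR tree of depth $2D$. If $\mathsf{TC}^0=\mathsf{NC}^1$, this tree has volume $O(1+D)$, and Theorem 3.1(a) applies. ∎

By item 5, improving the order of the lower bound in Theorem 2.2 for any family, at $\lambda=1$, would separate these two classes.

**Inputs with several bits.** Suppose that each input coordinate has the form $\sum_{r=1}^p2^{-r}\xi_r$ with $\xi_r\in\{\pm1\}$, and that circuits receive the bits $\xi_r$. The linear map from bits to coordinates has spectral norm and $\ell_\infty$ operator norm at most one. It can be absorbed into the embedding, so Proposition 2.3 and Theorem 3.1(b) hold with $np$ in place of $n$.

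Conversely, on this grid each bit is a constant plus at most $2^p$ shifted ReLUs of its coordinate, with coefficients $O(2^p)$. One block of constant norm can thus write all the bits at relative scale $2^{-O(p+\log n)}$. The amplification in Appendix B.1 recovers this factor. Both constructions therefore extend, with an additive $O(p+\log n)$ in $\mathrm{Len}$ and in $R_\lambda/\lambda$.

## 5 Conclusion

The norm of a residual network limits how much sequential computation it can perform, however many layers it has. For the $\ell_\infty$ operator norm, the correspondence with circuit depth is tight up to constants. For weight decay, the corresponding quantity is circuit volume. We do not know whether the factor $\log P$ in Theorem 3.1(b) is necessary, or whether that simulation can be made correct on all inputs at once with the same volume. Our results concern minimum-norm representations, and do not assert that gradient descent finds them.

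## A Missing Proofs in Section 2

### A.1 Proof of Lemma 2.4

A neuron with zero incoming weights is constant, and we absorb it into a bias. If no neurons remain, we keep a dummy neuron with zero outgoing weights. For neuron $j$, let $k(j)$ be its block, $w_j$ its row of $U_{k(j)}$, and $a_j$ its column of $V_{k(j)}$. Treat the readout as index $0$, with $k(0)=L+1$ and $w_0=w/\sqrt{2T}$.

We first normalize using homogeneity.

- If $\mathrm{Len}(\theta)\le T$, rescale each block so that $\|U_k\|_\infty=1$, and put $\tau_k=\|V_k\|_\infty$. Then $\|w_i\|_1\le1$ for all $i$.
- If $R_\lambda(\theta)\le\lambda T$, rescale each neuron so that $\|w_j\|_2=1$, and put $\tau_k=\sum_{k(j)=k}\|a_j\|_2$. By the AM–GM inequality, $\tau_k$ is at most the original value of $\frac12(\|U_k\|_F^2+\|V_k\|_F^2)$. Also $\|w_0\|_2\le1$ and $\|E\|_F\le\sqrt{2T}$.

A block without neurons has $\tau_k=0$. With $Q=\sqrt{2nT}$, both cases give
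$$
\sum_k\tau_k\le T,\qquad \sum_{k(j)=k}|\langle w_i,a_j\rangle|\le\tau_k,\qquad \|E^\top w_i\|_1\le Q .
$$

Let $p_i=\langle w_i,h_{k(i)-1}(x)-h_{k(i)-1}(0)\rangle$, and let $q_j$ be the preactivation of neuron $j$ at $x=0$. The residual recursion gives
$$
p_i=\langle E^\top w_i,x\rangle+\sum_{k(j)<k(i)}\langle w_i,a_j\rangle\big(\sigma(p_j+q_j)-\sigma(q_j)\big).
$$
Put $G_k=\prod_{r<k}(1+4\tau_r)$ and define
$$
y_i=\frac{p_i}{4QG_{k(i)}},\qquad u_i=\frac{E^\top w_i}{4QG_{k(i)}},\qquad \beta_j=\frac{q_j}{4QG_{k(j)}} .
$$
Let $K_{ij}=\langle w_i,a_j\rangle G_{k(j)}/G_{k(i)}$ if $k(j)<k(i)$, and $K_{ij}=0$ otherwise. Then (2.1) holds.

Since $4\tau_rG_r=G_{r+1}-G_r$, for $k=k(i)$ we have
$$
\|u_i\|_1+\sum_j|K_{ij}|\le\frac1{4G_k}+\sum_{r<k}\frac{\tau_rG_r}{G_k}=\frac1{4G_k}+\frac{G_k-1}{4G_k}=\frac14 .
$$
Because $|\phi_j(s)|\le|s|$, induction on the block gives $|y_i|\le1/4$. Clipping $\beta_j$ to $[-1,1]$ does not change $\phi_j$ on $[-1,1]$, so it preserves (2.1). The output scale is $\Gamma=4Q\sqrt{2T}\,G_{L+1}$, which lies between $1$ and $8T\sqrt n\,e^{4T}$.

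In the weight decay case, $|K_{ij}|\le\|a_j\|_2$ and $\sum_j\|a_j\|_2\le T$. Discard the neurons with $a_j=0$, which affect nothing, and take $\pi_j$ proportional to $\|a_j\|_2$. If all $a_j$ vanish, any positive $\pi$ works. This proves (2.3). ∎

### A.2 Proof of Lemma 2.5

Treat each input variable as an additional index $j$ with $z_j=x_j$. By (2.2), for each $i$ there is a random pair $(\xi,J)$, with $\xi\in\{-1,0,1\}$ and law independent of $x$, such that
$$
y_i=\tfrac14\,\mathbb E[\xi z_J].
$$
To obtain it, choose each index with probability four times the absolute value of its coefficient, and let $\xi$ be the sign of that coefficient. With the remaining probability, let $\xi=0$.

We define random formulas recursively. Set $Z_j^{(0)}=0$. For $t\ge1$, set $Z_j^{(t)}=x_j$ for an input and $Z_j^{(t)}=\phi_j(Y_j^{(t)})$ for a neuron, where
$$
Y_i^{(t)}=\frac14\sum_{q=1}^{t-1}B_q .
$$
Here $B_q$ is the average of $8^q$ independent copies of
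$$
\xi\big(Z_J^{(t-q)}-Z_J^{(t-q-1)}\big). \tag{A.1}
$$
Each copy draws a fresh pair $(\xi,J)$ for row $i$, and then fresh formulas for the index $J$.

**Accuracy.** We prove by induction that $\mathbb E(Z_j^{(t)}-z_j)^2\le4^{-t}$ for all $j$. This holds for $t=0$ because $|z_j|\le1$. Let $t\ge1$. The expectations of the $B_q$ telescope, so
$$
\mathbb EY_i^{(t)}=\tfrac14\,\mathbb E\big[\xi Z_J^{(t-1)}\big].
$$
The bias of $Y_i^{(t)}$ is therefore at most $\frac14\,2^{1-t}$. Conditionally on $(\xi,J)$, the triangle inequality in $L^2$ bounds the second moment of (A.1) by $9\cdot4^{q-t}$. Independence gives
$$
\operatorname{Var}Y_i^{(t)}\le\frac1{16}\sum_{q\ge1}8^{-q}\cdot9\cdot4^{q-t}=\frac9{16}\,4^{-t}.
$$
Hence $\mathbb E(Y_i^{(t)}-y_i)^2\le\frac{13}{16}4^{-t}$. Each $\phi_j$ is $1$-Lipschitz, which completes the induction.

**Height.** We show that $Y_i^{(t)}$ and $Z_j^{(t)}$ have height at most $9t$. This is clear for $t\le1$. The signed difference (A.1) takes one gate, and a balanced average of $8^q$ terms has height $3q$. Arrange the outer sum as $B_1+(B_2+(\cdots))$, so that $B_q$ passes through at most $q$ additions. The factor $1/4$ takes one gate, and $\phi_j$ takes three. By induction, the height is at most
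$$
\max_{1\le q<t}\big(9(t-q)+4q+5\big)\le9t .
$$
Take $Y=Y_0^{(t)}$. ∎

### A.3 Proof of Lemma 2.6

By homogeneity, push the absolute values of all coefficients down to the leaves. Every gate is now $\sigma(a)$ or $\pm a\pm b$. Every leaf has a value in $[-1,1]$ that depends on at most one input bit. Write $v_g$ for the value of node $g$ and $h(g)$ for its height.

For every node $g$ and every $k\in\mathbb Z$, define an integer $A_g(k)$ as follows.

- At a leaf, round $2^kv_g$ toward zero.
- If $g=\sigma(a)$, set $A_g(k)=\max\{A_a(k),0\}$.
- If $g=\pm a\pm b$, set
$$
A_g(k)=\Big\lfloor\frac{\pm A_a(k+2)\pm A_b(k+2)}4+\frac12\Big\rfloor .
$$

Induction on the height gives
$$
|A_g(k)-2^kv_g|\le1,\qquad\text{and}\qquad A_g(k)=0\ \text{ for }k<-2h(g). \tag{A.2}
$$
At a sum gate, the inherited error is at most $1/2$, and rounding adds at most $1/2$.

Define the *state* at $(g,k)$ to be the pair
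$$
d_g(k)=A_g(k)-2A_g(k-1),\qquad s_g(k)=\operatorname{clip}(A_g(k)),
$$
where $\operatorname{clip}$ is the projection onto $[-3,3]$. By (A.2), $|d_g(k)|\le3$, so a state takes a constant number of bits. We claim that each state at a gate is determined by a constant number of other states.

First,
$$
s_g(k)=\operatorname{clip}\big(2s_g(k-1)+d_g(k)\big). \tag{A.3}
$$
This is immediate if $|A_g(k-1)|\le3$. Otherwise, both sides equal $3\operatorname{sign}A_g(k-1)$.

Second, for every $r\ge1$,
$$
A_g(k)\equiv\sum_{j=0}^{r-1}2^jd_g(k-j)\pmod{2^r}. \tag{A.4}
$$
Since $|d_g(k)|\le3$, this digit is determined by $A_g(k)$ and $A_g(k-1)$ modulo $8$. At a sum gate, these residues are determined by the children's integers at $k+2$ and $k+1$ modulo $32$. At a ReLU gate, they are determined by the child's integers at $k$ and $k-1$ modulo $8$, together with their signs, which are recorded in $s_a(k)$ and $s_a(k-1)$.

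By (A.3) and (A.4), the state at $(g,k)$ is therefore a function of the state at $(g,k-1)$ and the children's states at indices $k-3,\dots,k+2$. This function has a Boolean circuit of constant size.

Assign time $k+3h(g)$ to the state at $(g,k)$. Every state on which it depends has strictly smaller time. States of negative time vanish by (A.2), and leaf states depend on at most one input bit. Thus the state of the root at index $t$ has a circuit of depth $O(t+H)$. If $|G(x)|>2^{-t}$, then (A.2) shows that its second component has the sign of $G(x)$. ∎

## B Missing Proofs in Section 3

### B.1 Proof of Theorem 3.1(a)

The circuit has $m\le v$ layers and reads at most $\sum_ks_k\le2^v$ input variables. Give each of these variables and each gate its own hidden coordinate. Put
$$
\alpha_0=\sqrt{\lambda\,2^{-v}},\qquad \alpha_k=\alpha_{k-1}/s_k .
$$
The embedding stores the variables at scale $\alpha_0$, at a cost of at most $\lambda/2$.

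Block $k$ stores the gates of layer $k$ at scale $\alpha_k$. Consider a gate with $r$ wires whose values sum to $S$. Since the scales are nonincreasing, $\alpha_{k-1}S$ is an affine function of the hidden state whose coefficients have $\ell_1$ norm at most $r$. By (2.4), two neurons with outgoing weights $\pm1/s_k$, together with a bias, write $\alpha_k\operatorname{sign}S$ into the coordinate of the gate.

Rescale each neuron so that its incoming and outgoing norms agree, absorbing constant neurons into the bias. Its cost is then $\lambda$ times the product of these norms, which is at most $\lambda r/s_k$. The block costs at most $2\lambda$, and all $m$ blocks cost at most $2\lambda v$.

It remains to bring the output coordinate $z=\pm\alpha_m$ to scale $\lambda^{-1/2}$. The required gain is
$$
g=\frac{1}{\sqrt\lambda\,\alpha_m}\in\big[1,\ 2^{3v/2}/\lambda\big].
$$
We factor it into $q$ equal near-identity maps [6, 12]. With $\eta=g^{1/q}-1$, the block
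$$
z\mapsto z+\eta\big(\sigma(z+\lambda^{-1/2})-\lambda^{-1/2}\big)
$$
multiplies $z$ by $1+\eta$ throughout the relevant range, and costs $\lambda\eta$. Since $q\eta\to\ln g$ as $q\to\infty$, these blocks cost at most $\lambda(\ln(1/\lambda)+2v)$ for large $q$. A readout weight of $\sqrt\lambda$ costs $\lambda/2$ and produces the output $\pm1$. Adding the four costs proves the bound. ∎

### B.2 Proof of Lemma 3.3

For a random vector $a$, write $\|a\|_*=\max_i(\mathbb Ea_i^2)^{1/2}$. By (2.2), $\|Ka\|_*\le\frac14\|a\|_*$. If $a$ is independent of $S_t$, then conditioning on $a$ and using (2.3) gives
$$
\|(\widehat K_t-K)a\|_*\le\frac{T}{\sqrt{M_t}}\,\|a\|_*=\frac{8^{-b(t)}}{16}\,\|a\|_* . \tag{B.1}
$$

Let $\mathcal C(t)$ consist of the positive terms of the sequence $t,t',t'',\dots$. These are obtained by clearing the binary ones of $t$, starting from the lowest. The values $b(s)$ for $s\in\mathcal C(t)$ are therefore distinct, and each satisfies $t<s+b(s)$. Expanding (3.1) and telescoping gives
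$$
y^{(t)}-y=K(z^{(t)}-z)+\sum_{s\in\mathcal C(t)}(\widehat K_s-K)\big(z^{(s)}-z^{(s')}\big). \tag{B.2}
$$

We prove by induction that
$$
\|z^{(t)}-z\|_*\le2^{-t},\qquad \|y^{(t)}-y\|_*\le2^{-t-1}.
$$
Both hold at $t=0$, because $|z_j|\le1/4$. For $t\ge1$, the first follows from the second at $t-1$, since each $\phi_j$ is $1$-Lipschitz.

For $s\in\mathcal C(t)$, the vector $z^{(s)}-z^{(s')}$ is independent of $S_s$ and has norm at most $2\cdot2^{-s+b(s)}$. By (B.1), its term in (B.2) has norm at most
$$
\tfrac18\,2^{-s-2b(s)}\le\tfrac18\,2^{-t}\,2^{-b(s)} .
$$
The $b(s)$ are distinct positive integers, so $\sum_{s}2^{-b(s)}\le1$. Hence
$$
\|y^{(t)}-y\|_*\le\tfrac14\,2^{-t}+\tfrac18\,2^{-t}\le2^{-t-1}. \qquad ∎
$$

### B.3 Proof of Lemma 3.4

**The values that are needed.** Expanding (3.1) gives
$$
y_i^{(r)}=\langle u_i,x\rangle+\sum_{s\in\mathcal C(r)}\frac1{M_s}\sum_{j\in S_s}\frac{K_{ij}}{\pi_j}\big(z_j^{(s)}-z_j^{(s')}\big). \tag{B.3}
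$$
Form groups of real-valued units as follows.

- Group $0$ consists of the $m_0=n$ inputs.
- For $1\le t\le N$, group $t$ has $m_t=2M_t$ units, which hold $z_j^{(t)}$ and $z_j^{(t')}$ for $j\in S_t$.
- Group $N+1$ has $m_{N+1}=1$ unit, which holds $y_0^{(N)}+\gamma$.

By (B.3), each unit in groups $1,\dots,N$ is either zero or some $\phi_j$ applied to a linear combination of units in earlier groups. The last unit is affine in the earlier groups. The coefficients entering any unit have total absolute value at most $1+2TN\le3N^2$. Since $b(t)\le N$, there are $2^{O(N)}$ units.

**Precision.** All values are bounded by $2^{O(N\log N)}$, because $|\phi_j(s)|\le|s|$. Round the coefficients, biases and unit values to multiples of $2^{-B}$, where $B$ is a sufficiently large multiple of $N\log N$. Each group multiplies the largest previous error by at most $3N^2+1$ and adds at most $2^{O(N\log N)-B}$. The final error is then at most $2^{-N}$. Thus numbers with $O(N\log N)$ bits suffice to obtain the required sign.

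**Scheduling.** For $s<t$, call the contribution of group $s$ to the preactivations of group $t$ the *message* from $s$ to $t$. It is the product of a fixed $m_t\times m_s$ matrix with the values of group $s$. We compute each message in the stage of the larger of its two groups. Explicitly, stage $t$ does the following, in order.

1. Compute the messages from the groups $s<t$ with $m_s<m_t$.
2. Add all incoming messages and evaluate the units of group $t$.
3. Compute the messages to the groups $r>t$ with $m_r\le m_t$.

Stage $0$ performs only step 3. Every message is ready when it is needed. No copying is required, because wires may skip layers.

Each step performs $O(N)$ operations on vectors and matrices of dimension at most $m_t$. By Claim C.2, stage $t$ has a majority circuit with $O(1)$ layers and $(Nm_t)^{O(1)}$ wires. The total volume is therefore
$$
O\Big(\sum_{t=0}^{N+1}\log(Nm_t)\Big)=O\Big(\log n+N\log N+\sum_{t=1}^Nb(t)\Big).
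$$
At most $N/2^r$ integers $t\le N$ have $b(t)=2^r$. The last sum is thus at most $N(1+\log N)$, and the volume is $O(N\log N)$. ∎

## C Toolbox

We use two standard facts about circuits.

**Claim C.1** ([11]). *The majority of $m\ge2$ bits has a Boolean circuit of depth $O(\log m)$.*

**Claim C.2** ([7, 23]). *The sum of $m$ signed $B$-bit integers has a majority circuit, with one output for each bit of the result, of constant depth and with $O((mB)^{C})$ wires. The same holds, with $m=2$, for the product and the comparison of two such integers.*

In particular, fixed-point matrix–vector products, rounding and ReLU have majority circuits of constant depth and polynomial size.
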